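# Chain Transport, Incompressible Flows and the Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The chain transport problem, introduced by Gover, asks for the cheapest way to move a measure $\mu$ to a measure $\nu$ through intermediate measures with a prescribed average $\lambda$. It is a time-averaged relative of Brenier's least action problem for an incompressible fluid, in which every intermediate measure must equal $\lambda$.

In this work, I determine the cost of chain transport for the cost function $d^p$, on every compact metric space and for any number of steps, up to a factor depending only on $p$. In the continuous limit it is comparable to $\|\mu-\lambda\|^p+\|\nu-\lambda\|^p$, in the negative Sobolev norm of $\lambda$. This identifies all the measures which are time averages of a transport of finite action. I then show that a flow which is incompressible only on average can be made incompressible at every instant, with the same transport plan and at most 16 times the kinetic action.

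These results give necessary and sufficient conditions in two problems about generalized incompressible flows. In an arbitrary bounded domain, every volume-preserving rearrangement is attainable with finite action if and only if a global Poincaré inequality holds. On a doubling space, Shnirelman's inequality holds with exponent one if and only if the Poincaré inequality holds on all balls. The same condition is equivalent to the comparability of the static and dynamic costs of incompressible transport of vector measures.

## Conventions

- $(X,d)$ is a compact metric space, $1<p<\infty$ and $q=p/(p-1)$. The sets of probability, non-negative and signed Borel measures are $\mathcal P(X)$, $\mathcal M_+(X)$ and $\mathcal M(X)$, with the weak* topology. $\Pi(\alpha,\beta)$ is the set of plans with marginals $\alpha,\beta$.

- For $\alpha,\beta\in\mathcal M_+(X)$ of equal mass, $c_\#(\alpha,\beta):=\min_{\pi\in\Pi(\alpha,\beta)}\int d^p\,\mathrm d\pi$. On $\mathcal P(X)$, $\mathcal W_p:=c_\#^{1/p}$ is a metric. By Kantorovich duality $c_\#$ is a supremum of continuous linear functionals, so a random pair of probability measures satisfies
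$$c_\#(\mathbb E\alpha,\mathbb E\beta)\le \mathbb E\,c_\#(\alpha,\beta).\tag{0.1}$$

- The *action* of a continuous path $\gamma:[0,1]\to X$ is $\mathcal A(\gamma):=\int_0^1|\dot\gamma|^p\,\mathrm dt$ if $\gamma$ is absolutely continuous, and $\infty$ otherwise. Here $|\dot\gamma|$ is the metric speed. The action is lower semicontinuous and has compact sublevel sets in $C([0,1],X)$. The length of $\gamma$ is at most $\mathcal A(\gamma)^{1/p}$.

- A *flow* is a probability measure $Q$ on $C([0,1],X)$. The law of $\gamma(t)$ is denoted by $Q_t$, and the law of $(\gamma(0),\gamma(1))$ is the *plan* of $Q$. Its *average* and *action* are
$$\overline Q:=\int_0^1Q_t\,\mathrm dt,\qquad \mathcal A(Q):=\int\mathcal A\,\mathrm dQ .$$
By Prokhorov's theorem the sets $\{Q;\ \mathcal A(Q)\le a\}$ are compact. The plan, the average and each $Q_t$ depend continuously on $Q$. Hence every infimum over flows below is attained when it is finite.

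- Flows on $[0,T]$ are defined in the same way. Rescaling time to $[0,1]$ multiplies the action by $T^{p-1}$. If $Q$ ends with the marginal with which $Q'$ starts, the flow $Q*Q'$ follows a path of $Q$ and then a path of $Q'$ conditioned on its starting point.

- For a Lipschitz $u:X\to\mathbb R$ we put $|\nabla u|(x):=\limsup_{y\to x}|u(y)-u(x)|/d(x,y)$, with value $0$ at isolated points. Along an absolutely continuous path,
$$|(u\circ\gamma)'|\le|\nabla u|(\gamma)\,|\dot\gamma|\quad\text{a.e.}\tag{0.2}$$

- For $\lambda\in\mathcal P(X)$ and $\sigma\in\mathcal M(X)$ with $\sigma(X)=0$, the negative Sobolev norm is
$$\|\sigma\|_\lambda:=\sup\Big\{\int u\,\mathrm d\sigma;\ u\text{ Lipschitz},\ \|\nabla u\|_{L^q(\lambda)}\le1\Big\}\in[0,\infty].$$

## 1 Introduction

### 1.1 The chain transport problem

Let $\mu,\nu,\lambda\in\mathcal P(X)$. In Chapter 6 of [10], Gover considers the problem
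$$C_n(\mu,\nu;\lambda):=\min\Big\{\sum_{i=0}^nc_\#(\rho_i,\rho_{i+1});\ \rho_i\in\mathcal P(X),\ \rho_0=\mu,\ \rho_{n+1}=\nu,\ \sum_{i=1}^n\rho_i=n\lambda\Big\},$$
denoted there by $(c_\#)^\lambda_n$, and proves a duality theorem for it. The passage to the limit $n\to\infty$ is left open. The expected limit is the Benamou–Brenier problem with a prescribed time average,
$$C_\infty(\mu,\nu;\lambda):=\inf\big\{\mathcal A(Q);\ Q_0=\mu,\ Q_1=\nu,\ \overline Q=\lambda\big\}.$$
Duality alone does not tell how large these quantities are, or for which $\lambda$ the second one is finite.

### 1.2 Incompressible transport

A motivation for the transport of vector measures in [10] is an incompressible fluid: one plan has to carry several densities and also preserve the volume $\lambda$. That constraint concerns the initial and final times only, while a fluid preserves volume throughout its motion.

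Following Brenier [5], we call a flow $P$ *incompressible* if $P_t=\lambda$ for every $t$. For $\pi\in\Pi(\lambda,\lambda)$ we put
$$\mathcal B(\pi):=\inf\{\mathcal A(P);\ P\text{ is incompressible and has plan }\pi\}\ \ge\ \int d^p\,\mathrm d\pi .$$
For $p=2$ this is the relaxed least action principle for the Euler equations. Two basic questions arise.

The first is whether $\mathcal B(\pi)$ is finite, which is the only obstacle to the existence of a minimizer. Finiteness was proved by Brenier [5] for the torus and by Shnirelman [21] for the cube. Ambrosio and Figalli [2, Theorem 3.3] carried it over to images under Lipschitz measure-preserving maps. I know of no earlier characterization of the domains for which it holds.

The second is whether $\mathcal B(\pi)$ is controlled by the static cost. For diffeomorphisms of a cube of dimension $m\ge3$, Shnirelman [21] proved $\mathcal B(\pi)\le C(\int d^2\mathrm d\pi)^{\alpha}$ with $\alpha=2/(m+4)$. Schiffer and Zizza [19] reached the optimal exponent $\alpha=1$, and in [20] they obtained a version for the square with a relaxed class of flows.

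### 1.3 Results

The first main result is an estimate of chain transport which requires no assumption on the space or the measures. I show that $C_n$ is comparable to the sum of two classical transport costs, uniformly in $n$ (Theorem 3.1), and that (Theorem 3.2)
$$\|\mu-\lambda\|_\lambda^p+\|\nu-\lambda\|^p_\lambda\ \le\ C_\infty(\mu,\nu;\lambda)\ \le\ \kappa_p\big(\|\mu-\lambda\|_\lambda^p+\|\nu-\lambda\|^p_\lambda\big).$$

The second main result is that the single constraint $\overline Q=\lambda$ is, up to a universal factor, as expensive as all the constraints $Q_t=\lambda$ together (Theorem 4.1 and Corollary 4.2).

With these tools I answer the first question of Section 1.2 for all bounded open sets (Theorem 5.1), and the second for all compact doubling spaces (Theorem 5.4). In both cases the answer is a Poincaré inequality with exponent $q$.

### 1.4 Outline of the work

Chapter 2 proves the limit and the duality formula proposed in [10]. Chapter 3 estimates the cost of a prescribed average. Chapter 4 passes from averaged to exact incompressibility. Chapter 5 contains the applications to fluids and vector measures.

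## 2 The continuous problem

The arguments of this chapter are of a standard type. As in [10], for $f\in C(X)$ we define
$$c_f(x,y):=\inf\Big\{\mathcal A(\gamma)-\int_0^1f(\gamma(t))\,\mathrm dt;\ \gamma(0)=x,\ \gamma(1)=y\Big\}.$$
This function is bounded below and lower semicontinuous, and it may take the value $\infty$.

**Lemma 2.1.** Let $\mathcal C\subset\mathcal P(X\times X)$ be non-empty, convex and compact, and let $\sigma\in\mathcal M_+(X)$. Then
$$\inf\{\mathcal A(Q);\ Q\text{ has plan in }\mathcal C,\ \overline Q\le\sigma\}=\sup_{f\in C(X),\,f\le0}\Big\{\min_{\pi\in\mathcal C}\int c_f\,\mathrm d\pi+\int f\,\mathrm d\sigma\Big\}.$$

*Proof.* On the set $\{c_f<\infty\}$, the minimizing paths form a Borel family of non-empty compact sets. This family has a Borel selection [13, Theorem 18.18]. Therefore
$$\inf\Big\{\mathcal A(Q)-\int f\,\mathrm d\overline Q;\ Q\text{ has plan in }\mathcal C\Big\}=\min_{\pi\in\mathcal C}\int c_f\,\mathrm d\pi.\tag{2.1}$$
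If no flow of finite action has its plan in $\mathcal C$, both sides of the lemma are infinite.

Otherwise, denote the left side of the lemma by $V(\sigma)$, for all $\sigma\in\mathcal M(X)$. The function $V$ is proper and convex. Its sublevel set
$$\{V\le a\}=\{\overline Q;\ Q\text{ has plan in }\mathcal C,\ \mathcal A(Q)\le a\}+\mathcal M_+(X)$$
is the sum of a compact set and a closed set, so it is closed. By the Fenchel–Moreau theorem,
$$V(\sigma)=\sup_{f\in C(X)}\Big\{\int f\,\mathrm d\sigma+\inf_{\sigma'}\Big(V(\sigma')-\int f\,\mathrm d\sigma'\Big)\Big\}.$$
The inner infimum is $-\infty$ if $f$ is positive somewhere. For $f\le 0$ it equals the left side of (2.1). ∎

**Theorem 2.2.** For all $\mu,\nu,\lambda\in\mathcal P(X)$,
$$C_\infty(\mu,\nu;\lambda)=\lim_{n\to\infty}n^{p-1}C_n(\mu,\nu;\lambda)=\sup_{f\in C(X)}\Big\{\min_{\pi\in\Pi(\mu,\nu)}\int c_f\,\mathrm d\pi+\int f\,\mathrm d\lambda\Big\}.$$

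*Proof.* Apply Lemma 2.1 with $\mathcal C=\Pi(\mu,\nu)$ and $\sigma=\lambda$. Between probability measures, $\overline Q\le\lambda$ means $\overline Q=\lambda$. Adding a constant to $f$ does not change the dual expression, so the restriction $f\le0$ can be dropped. This proves the duality formula.

Let $Q$ be admissible for $C_\infty$, let $\gamma$ have law $Q$, and let $U$ be uniform on $[0,1]$ and independent of $\gamma$. Put
$$t_0=0,\qquad t_i=\frac{i-1+U}{n}\quad(1\le i\le n),\qquad t_{n+1}=1.\tag{2.2}$$
The laws $\rho_i$ of $\gamma(t_i)$ satisfy $\sum_{i=1}^n\rho_i=n\overline Q=n\lambda$. Since $t_{i+1}-t_i\le1/n$, Hölder's inequality gives $\sum_id(\gamma(t_i),\gamma(t_{i+1}))^p\le n^{1-p}\mathcal A(\gamma)$. Thus $n^{p-1}C_n\le C_\infty$.

For the other direction, assume $L:=\liminf n^{p-1}C_n<\infty$. Embed $X$ isometrically in a Banach space. Its closed convex hull $\hat X$ is compact. Gluing optimal plans along an optimal chain gives random points $x_0,\dots,x_{n+1}$ with laws $\rho_0,\dots,\rho_{n+1}$. Let $Q^n$ be the law of the piecewise affine path in $\hat X$ which is at $x_i$ at time $i/(n+1)$. Then $\mathcal A(Q^n)=(n+1)^{p-1}C_n$.

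Along a subsequence realizing $L$, the flows $Q^n$ converge to a flow $Q$ from $\mu$ to $\nu$ with $\mathcal A(Q)\le L$. For a 1-Lipschitz $f$ on $\hat X$,
$$\Big|\int f\,\mathrm d\overline{Q^n}-\int f\,\mathrm d\frac{\mu+n\lambda}{n+1}\Big|\le\frac{\mathbb E\sum_id(x_i,x_{i+1})}{n+1}\le\frac{\mathcal A(Q^n)^{1/p}}{n+1}.$$
Hence $\overline Q=\lambda$. As $X$ is closed and paths are continuous, almost every path of $Q$ lies in $X$. So $C_\infty\le L$. ∎

**Remark 2.3.** For $X\subset\mathbb R^m$, the superposition principle [3, Theorem 8.2.1] identifies $C_\infty$ with the infimum of $\iint|v_t|^p\,\mathrm d\rho_t\,\mathrm dt$ under the constraints $\partial_t\rho+\nabla\cdot(\rho v)=0$, $\rho_0=\mu$, $\rho_1=\nu$ and $\int_0^1\rho_t\,\mathrm dt=\lambda$. Theorem 2.2 is then the formula proposed at the end of Chapter 6 of [10].

## 3 The cost of a prescribed average

### 3.1 Statement of the theorems

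We denote
$$D_n(\mu;\lambda):=c_\#\big(\mu+n\lambda,\ (n+1)\lambda\big),\qquad J_p:=\int_0^\infty(1+r)^{2p-2}e^{-r}\,\mathrm dr,\qquad \kappa_p:=3\cdot32^{p-1}J_p .$$

**Theorem 3.1.** For all $\mu,\nu,\lambda\in\mathcal P(X)$ and all $n\ge 1$,
$$D_n(\mu;\lambda)+D_n(\nu;\lambda)\le C_n(\mu,\nu;\lambda)\le\kappa_p\big(D_n(\mu;\lambda)+D_n(\nu;\lambda)\big).$$

**Theorem 3.2.** For all $\mu,\nu,\lambda\in\mathcal P(X)$,
$$\|\mu-\lambda\|_\lambda^p+\|\nu-\lambda\|_\lambda^p\le C_\infty(\mu,\nu;\lambda)\le\kappa_p\big(\|\mu-\lambda\|_\lambda^p+\|\nu-\lambda\|_\lambda^p\big).$$
In particular, $\lambda$ is the average of a flow of finite action from $\mu$ to $\nu$ if and only if both norms are finite.

**Example 3.3.** Let $X=[0,1]$ and $\lambda=w\,\mathrm dx$ with $w>0$ a.e. Integration by parts gives
$$\|\delta_0-\lambda\|_\lambda^p=\int_0^1\lambda([x,1])^p\,w(x)^{1-p}\,\mathrm dx.$$
So mass which starts and ends at $0$ can have average $\lambda$, with finite action, exactly when this integral converges.

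### 3.2 Preliminary lemmas

The upper bound will be reduced to one model problem: moving $\delta_0$ to the exponential law on $[0,\infty)$, with the exponential law as the average. The speed at which a level is crossed must have moments which are bounded independently of the level. We achieve this by letting the speed depend on the distance still to be covered.

**Lemma 3.4.** There is a random Lipschitz path $Z:[0,1]\to[0,\infty)$, with maximum $M$, such that:

1. $Z_0=0$, and $\mathbb P(Z_1>s)=\int_0^1\mathbb P(Z_t>s)\,\mathrm dt=e^{-s}$ for all $s\ge0$.
2. $Z$ is non-decreasing on $[0,\frac35]$ and non-increasing on $[\frac35,1]$.
3. $|\dot Z_t|\le5(1+M-Z_t)^2$ for a.e. $t$.
4. $\mathbb P(M>s)\le\frac32e^{-s}$ for all $s\ge0$.

*Proof.* Let $\tau$ be exponential with mean 1. Let $Y_t$, $t\in[0,1]$, solve $\dot Y=(1+\tau-Y)^2$ with $Y_0=0$, and stop it when it reaches $\tau$. It reaches a level $s\le\tau$ at time
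$$\frac1{1+\tau-s}-\frac1{1+\tau}<1.$$
In particular $Y_1=\tau$. Given $\tau>s$, the variable $\tau-s$ is again exponential. Therefore
$$\int_0^1\mathbb P(Y_t>s)\,\mathrm dt=e^{-s}(1-\psi(s)),\qquad \psi(s):=\mathbb E\Big[\frac1{1+\tau}-\frac1{1+\tau+s}\Big].$$
Notice that $\psi(0)=0$, $0\le\psi\le1$ and $0\le\psi'\le1$.

We compensate for the deficit $\psi$ by a linear interpolation of laws, in the manner of Dacorogna and Moser [6]. For $b\in[0,\frac12]$ put $F_b(s):=e^{-s}(1+b\psi(s))$. Then $F_b(0)=1$ and
$$-F_b'(s)=e^{-s}(1+b\psi-b\psi')\ge \tfrac12 e^{-s},$$
so $F_b$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$. Define $Y^b:=F_b^{-1}(e^{-\tau})$. Since $e^{-\tau}$ is uniform, $\mathbb P(Y^b>s)=F_b(s)$. Moreover $Y^0=\tau$ and
$$\partial_bY^b=\frac{\psi}{1+b\psi-b\psi'}(Y^b)\in[0,2].$$

Let $b(t):=\frac12-\frac54|t-\frac35|$. On $[\frac15,1]$ this function vanishes at both ends and has mean value $\frac14$. Define
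$$Z_t:=Y_{5t}\quad(0\le t\le\tfrac15),\qquad Z_t:=Y^{b(t)}\quad(\tfrac15\le t\le1).$$
Then $Z_1=\tau$ and
$$\int_0^1\mathbb P(Z_t>s)\,\mathrm dt=e^{-s}\Big[\tfrac15(1-\psi)+\tfrac45\big(1+\tfrac14\psi\big)\Big]=e^{-s}.$$
This proves 1. Property 2 is clear, and $M=Y^{1/2}\ge\tau$ has tail $F_{1/2}$, which gives 4. The speed is at most $5(1+\tau-Z_t)^2$ before time $\frac15$ and at most $\frac52$ afterwards, which gives 3. ∎

**Lemma 3.5.** Let $h>0$, let $\ell_0,\ell_1,\ldots\ge0$, and put $L(s):=\sum_{k\ge0:\,kh<s}\ell_k$. For every deterministic partition $0=t_0\le\dots\le t_N=1$ with mesh at most $\Delta$,
$$\mathbb E\sum_j|L(Z_{t_{j+1}})-L(Z_{t_j})|^p\le3J_p\Big(1+\frac{5\Delta}h\Big)^{p-1}\sum_{k\ge0}e^{-kh}\ell_k^p .$$

*Proof.* Fix a realization of $Z$. Let $a_j\le b_j$ be the two numbers $Z_{t_j},Z_{t_{j+1}}$ in increasing order, and put $I_j:=\{k;\ a_j\le kh<b_j\}$. The $j$-th increment of $L$ has absolute value $\sum_{k\in I_j}\ell_k$. By property 2, each $k$ lies in at most two of the sets $I_j$, and only if $kh<M$.

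The function $w(s):=(1+M-s)^{-2}$ is increasing on $[0,M]$ and bounded by 1. By property 3, $\int_{a_j}^{b_j}w\le5\Delta$. If $k\in I_j$ is not the largest element of $I_j$, then $[kh,(k+1)h]\subset[a_j,b_j]$ and $h\,w(kh)\le\int_{kh}^{(k+1)h}w$. Hence $\sum_{k\in I_j}w(kh)\le1+5\Delta/h$. By Hölder's inequality,
$$\sum_j\Big(\sum_{k\in I_j}\ell_k\Big)^p\le2\Big(1+\frac{5\Delta}h\Big)^{p-1}\sum_{k:\,kh<M}\ell_k^p\,(1+M-kh)^{2p-2}.$$
It remains to take expectations. By property 4,
$$\mathbb E\big[(1+M-s)^{2p-2};\,M>s\big]=\mathbb P(M>s)+\int_0^\infty(2p-2)(1+r)^{2p-3}\,\mathbb P(M>s+r)\,\mathrm dr\le\tfrac32J_pe^{-s}.$$
∎

The next lemma transfers the model to an arbitrary space.

**Lemma 3.6.** For $\mu,\lambda\in\mathcal P(X)$ and $n\ge1$ there is a measurable curve $(\alpha_t)_{t\in[0,1]}$ in $\mathcal P(X)$ such that $\alpha_0=\mu$, $\alpha_1=\int_0^1\alpha_t\,\mathrm dt=\lambda$, and
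$$\sum_jc_\#(\alpha_{t_j},\alpha_{t_{j+1}})\le3\cdot16^{p-1}J_p\,D_n(\mu;\lambda)$$
for every partition of $[0,1]$ with mesh at most $2/n$.

*Proof.* Disintegrate an optimal plan for $D_n(\mu;\lambda)$. This gives a Markov kernel $R$ with $R(\mu+n\lambda)=(n+1)\lambda$. Put $\theta:=n/(n+1)$, $h:=-\log\theta$ and $\mu_k:=R^k\mu$. Iterating the identity $\lambda=(1-\theta)R\mu+\theta R\lambda$ gives the resolvent series
$$\lambda=\sum_{k\ge1}(\theta^{k-1}-\theta^k)\mu_k.\tag{3.1}$$
Since $n(1-\theta)=\theta$, it follows that $\mu+n\lambda=\sum_{k\ge0}\theta^k\mu_k$. Define $\ell_k\ge0$ by $\ell_k^p:=\iint d(x,y)^p\,\mathrm dR_x(y)\,\mathrm d\mu_k(x)$. Then
$$\mathcal W_p(\mu_k,\mu_{k+1})\le\ell_k,\qquad\sum_{k\ge0}e^{-kh}\ell_k^p=D_n(\mu;\lambda).$$

For $s\ge0$ write $\mu[s]:=\mu_{\lceil s/h\rceil}$. Then $\mu[0]=\mu$, and (3.1) says that $\int_0^\infty\mu[s]e^{-s}\,\mathrm ds=\lambda$. With $L$ as in Lemma 3.5, the triangle inequality gives $\mathcal W_p(\mu[s],\mu[s'])\le|L(s)-L(s')|$.

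Define $\alpha_t:=\mathbb E\,\mu[Z_t]$. Property 1 of Lemma 3.4 gives the required end points and average. By (0.1),
$$c_\#(\alpha_t,\alpha_{t'})\le\mathbb E|L(Z_t)-L(Z_{t'})|^p.$$
Apply Lemma 3.5 with $\Delta=2/n$. Since $nh=n\log(1+1/n)\ge\log2>2/3$, we have $1+5\Delta/h\le16$. ∎

The last lemma is known in various forms; see [17]. We include its proof, which is Kuwada's argument [15].

**Lemma 3.7.** $n^{p-1}D_n(\mu;\lambda)\le\|\mu-\lambda\|^p_\lambda$.

*Proof.* Assume $N:=\|\mu-\lambda\|_\lambda<\infty$. For a Lipschitz $\varphi$, put $u_0:=\varphi$ and
$$u_t(y):=\min_x\Big\{\varphi(x)+\frac{d(x,y)^p}{p\,t^{p-1}}\Big\}.$$
We use the following facts from [4, Section 3], which hold in any metric space. Each $u_t$ is Lipschitz, and $t\mapsto u_t$ is Lipschitz in the supremum norm. For each $y$, the inequality $\partial_tu_t(y)+\frac1q|\nabla u_t|^q(y)\le0$ holds for all but countably many $t$.

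The measures $\sigma_t:=n\lambda+(1-t)\mu+t\lambda$ satisfy $\sigma_t\ge n\lambda$. So for a.e. $t\in[0,1]$, by Young's inequality,
$$\frac{\mathrm d}{\mathrm dt}\int u_t\,\mathrm d\sigma_t\le-\frac nq\|\nabla u_t\|^q_{L^q(\lambda)}+N\|\nabla u_t\|_{L^q(\lambda)}\le\frac{N^p}{p\,n^{p-1}}.$$
By Kantorovich duality, $\frac1pD_n(\mu;\lambda)$ is the supremum of $\int u_1\,\mathrm d\sigma_1-\int u_0\,\mathrm d\sigma_0$ over all Lipschitz $\varphi$. Integrating in $t$ completes the proof. ∎

### 3.3 Proof of the theorems

*Proof of Theorem 3.1.* We begin with the lower bound. Let $(\rho_i)$ be an admissible chain and let $\pi_i\in\Pi(\rho_i,\rho_{i+1})$ be optimal. Consider the plan
$$\sum_{i=0}^n\Big[\Big(1-\frac in\Big)\pi_i+\frac in(\mathrm{Id}\times\mathrm{Id})_\#\rho_i\Big].$$
Its first marginal is $\sum_{i=0}^n\rho_i=\mu+n\lambda$. Its second marginal is $(1+\frac1n)\sum_{i=1}^n\rho_i=(n+1)\lambda$. Using this plan, and the same plan for the reversed chain, we get
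$$D_n(\mu;\lambda)\le\sum_{i=0}^n\Big(1-\frac in\Big)c_\#(\rho_i,\rho_{i+1}),\qquad D_n(\nu;\lambda)\le\sum_{i=0}^n\frac in\,c_\#(\rho_i,\rho_{i+1}).$$
The lower bound is the sum of these inequalities.

For the upper bound, let $\alpha$ and $\beta$ be the curves of Lemma 3.6 for $\mu$ and for $\nu$. Put $\sigma_t:=\alpha_{2t}$ for $t\le\frac12$ and $\sigma_t:=\beta_{2-2t}$ for $t\ge\frac12$. This curve joins $\mu$ to $\nu$ and has average $\lambda$. With the random times (2.2), the measures $\rho_i:=\mathbb E\,\sigma_{t_i}$ form an admissible chain. By (0.1),
$$C_n(\mu,\nu;\lambda)\le\mathbb E\sum_{i=0}^nc_\#(\sigma_{t_i},\sigma_{t_{i+1}}).$$
Fix $U$ and add the point $\frac12$ to the partition. By the triangle inequality for $\mathcal W_p$, the original sum is at most $2^{p-1}$ times the new one. The new sum splits into a sum for $\alpha$ and a sum for $\beta$, each over a partition of mesh at most $2/n$. Lemma 3.6 gives the bound with the constant $2^{p-1}\cdot3\cdot16^{p-1}J_p=\kappa_p$. ∎

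*Proof of Theorem 3.2.* For the upper bound, multiply the upper bound of Theorem 3.1 by $n^{p-1}$ and use Lemma 3.7 and Theorem 2.2.

For the lower bound, let $Q$ be an admissible flow of finite action and let $u$ be Lipschitz. Since $\overline Q=\lambda$,
$$\int u\,\mathrm d(\lambda-\mu)=\iint_0^1\big[u(\gamma(t))-u(\gamma(0))\big]\,\mathrm dt\,\mathrm dQ=\iint_0^1(1-t)(u\circ\gamma)'(t)\,\mathrm dt\,\mathrm dQ .$$
By (0.2), Hölder's inequality and $\overline Q=\lambda$ again,
$$\|\mu-\lambda\|_\lambda^p\le\iint_0^1(1-t)^p|\dot\gamma|^p\,\mathrm dt\,\mathrm dQ.$$
The same holds for $\nu$ with the weight $t^p$, and $(1-t)^p+t^p\le1$. ∎

### 3.4 Related theorems

Transport costs between small perturbations of a common measure were studied by Wolansky [22]. The cost $c_\#(\mu+n\lambda,\nu+n\lambda)$ is a lower bound for $C_n$, as one sees by adding the plans $\pi_i$. It is not comparable to $C_n$, since it vanishes when $\mu=\nu$.

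Peyre [17] proved $\mathcal W_2(\mu,\lambda)\le2\|\mu-\lambda\|_\lambda$ for $p=2$. His argument moves along mixtures of $\mu$ and $\lambda$, whose average has a singular part if $\mu$ is singular with respect to $\lambda$. Theorem 3.2 with $\nu=\lambda$ shows that, with a larger constant, the average can be made exactly $\lambda$, and that the inequality then becomes two-sided.

Plans on curves whose average has an integrable density are dual to moduli of curve families and to Sobolev norms; see Ambrosio, Di Marino and Savaré [1] and Savaré [18]. The additional requirements in Theorem 3.2 are that the average is prescribed exactly and that the action is estimated at the same time.

## 4 From averaged to exact incompressibility

### 4.1 Statement of the theorem

**Theorem 4.1.** Let $K\ge1$, and let $Q$ be a flow with $Q_0=Q_1=\lambda$ and $\overline Q\le K\lambda$. There is an incompressible flow $P$, with the same plan as $Q$, such that
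$$\mathcal A(P)\le\frac{2^{p-1}(K+2)^p}{K}\,\mathcal A(Q).$$

For $\pi\in\Pi(\lambda,\lambda)$, let $C_\infty(\pi;\lambda)$ be the least action of a flow with plan $\pi$ and average $\lambda$.

**Corollary 4.2.** For every $\pi\in\Pi(\lambda,\lambda)$,
$$C_\infty(\pi;\lambda)=\sup_{f\in C(X)}\Big\{\int c_f\,\mathrm d\pi+\int f\,\mathrm d\lambda\Big\}\quad\text{and}\quad C_\infty(\pi;\lambda)\le\mathcal B(\pi)\le\tfrac12\,6^p\,C_\infty(\pi;\lambda).$$
For $p=2$ the constant can be taken to be 16.

*Proof.* The formula is Lemma 2.1 with $\mathcal C=\{\pi\}$ and $\sigma=\lambda$. An incompressible flow has average $\lambda$, which gives the lower bound. For the upper bound use Theorem 4.1 with $K=1$, or with $K=2$ when $p=2$. ∎

Thus Brenier's action is determined, up to a universal factor, by pressures which do not depend on time.

### 4.2 Proof of the theorem

We divide the fluid at every point into two equal halves. One half travels along $Q$, with random departure times. The other half moves along closed loops, which vacate exactly the room that the first half needs. Then the halves exchange roles.

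We may assume $\mathcal A(Q)<\infty$. Let $\pi$ be the plan of $Q$. Put $Q_r:=\lambda$ for $r\notin[0,1]$, and define the signed measures
$$G(t):=\int_{-\infty}^t(Q_r-\lambda)\,\mathrm dr .$$
Then $G(t)=0$ for $t\le0$, and $G(t)=\overline Q-\lambda$ for $t\ge1$. We construct two flows on $[0,K+2]$.

**Step 1: the travelling flow.** Let $\gamma$ have law $Q$, and extend it to $\mathbb R$ by its end values. Let $V$ be uniform on $[0,K]$ and independent of $\gamma$. Let $\mathsf T$ be the law of the path $t\mapsto\gamma(t-V)$. It has plan $\pi$ and action $\mathcal A(Q)$, and
$$\mathsf T_t=\frac1K\int_0^KQ_{t-v}\,\mathrm dv=\lambda+\frac{G(t)-G(t-K)}K.\tag{4.1}$$

**Step 2: the loops.** Let $\gamma^0$ have law $Q$. Given $\gamma^0$, choose $\gamma^1$ according to $Q$ conditioned to start at $\gamma^0(1)$. Since $Q_0=Q_1$, the path $\gamma^1$ also has law $Q$.

Let $\hat\omega:[0,2]\to X$ be the concatenation of $\gamma^0$ and $\gamma^1$. Let $\omega:[0,K+2]\to X$ be the same concatenation with a pause of duration $K$ at $\gamma^0(1)$. The law of $\omega(r)$ is
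$$\lambda+(Q_r-\lambda)+(Q_{r-K-1}-\lambda).$$
Take $H$ uniform on $[0,1]$ and independent of $(\gamma^0,\gamma^1)$, and define
$$\xi(t):=\begin{cases}\omega(H+t)&0\le t\le K+1,\\ \hat\omega(H+K+2-t)&K+1\le t\le K+2.\end{cases}$$
Both formulas give $\gamma^1(H)$ at $t=K+1$, and $\xi(0)=\xi(K+2)=\gamma^0(H)$. So $\xi$ is a closed loop. It traverses each of $\gamma^0|_{[H,1]}$ and $\gamma^1|_{[0,H]}$ twice, at the original speed, and rests otherwise. Its expected action is therefore $2\mathcal A(Q)$.

We claim that for all $t\in[0,K+2]$,
$$\mathrm{Law}\,\xi(t)=\overline Q-G(t)+G(t-K).\tag{4.2}$$
For $t\le K+1$, integration over $H$ gives
$$\mathrm{Law}\,\xi(t)=\lambda+G(t+1)-G(t)+G(t-K)-G(t-K-1).$$
Here $G(t+1)=\overline Q-\lambda$ and $G(t-K-1)=0$, so (4.2) holds. For $t\ge K+1$, put $s:=K+2-t\in[0,1]$. The law of $\hat\omega(H+s)$ is $\int_s^1Q_r\,\mathrm dr+\int_0^sQ_r\,\mathrm dr=\overline Q$. Since $G(t)=G(t-K)$ for such $t$, (4.2) holds again.

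By assumption $\lambda-\overline Q/K$ is a non-negative measure, of mass $1-1/K$. Let $\mathsf L$ be the sum of $\frac1K\mathrm{Law}\,\xi$ and of the constant paths distributed according to this measure. Then $\mathsf L$ is a flow which is concentrated on closed loops and has action $\frac2K\mathcal A(Q)$. By (4.1) and (4.2),
$$\mathsf T_t+\mathsf L_t=2\lambda\qquad\text{for all }t\in[0,K+2].\tag{4.3}$$
In particular $\mathsf L$ starts and ends with the marginal $\lambda$.

**Step 3: exchanging roles.** On $[0,2K+4]$ consider the flow
$$\tfrac12\,(\mathsf T*\mathsf L+\mathsf L*\mathsf T).$$
By (4.3), its marginal is $\lambda$ at every time. Both terms have plan $\pi$, because $\mathsf L$ consists of loops. Its action is $(1+\frac2K)\mathcal A(Q)$. Rescaling time to $[0,1]$ multiplies the action by $(2K+4)^{p-1}$ and gives the required flow $P$. ∎

### 4.3 Related theorems

Random delays are a known way of turning an averaged bound on congestion into a bound at each time. They are used in packet routing by Leighton, Maggs and Rao [16], and for plans on curves in [1]. This is Step 1, which by itself gives only $\mathsf T_t\le 2\lambda$. Steps 2 and 3 restore equality without changing the plan.

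The closest construction is that of Schiffer and Zizza [19], who send fluid through thin pipes in a cube, under a capacity constraint and a time constraint. In Theorem 4.1 the paths of $Q$ themselves serve as pipes, so no property of $X$ is needed.

## 5 Applications to incompressible transport

We will use the following consequence of (0.2) and Hölder's inequality. Let $P$ be an incompressible flow of finite action, let $u$ be Lipschitz, and let $\Gamma_0$ be a Borel set of paths which stay in a Borel set $W$. Then
$$\int_{\Gamma_0}|u(\gamma(1))-u(\gamma(0))|\,\mathrm dP\le\|\nabla u\|_{L^q(W,\lambda)}\,\mathcal A(P)^{1/p}.\tag{5.1}$$

### 5.1 Existence of flows in an arbitrary domain

**Theorem 5.1.** Let $\Omega\subset\mathbb R^m$ be a non-empty bounded open set, let $X=\overline\Omega$, and let $\lambda$ be the normalized Lebesgue measure of $\Omega$. The following are equivalent:

1. $\sup_{\pi\in\Pi(\lambda,\lambda)}\mathcal B(\pi)<\infty$.
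2. $\mathcal B((\mathrm{Id}\times T)_\#\lambda)<\infty$ for every $\lambda$-preserving map $T$ which is invertible up to null sets.
3. There is a constant $C$ such that every Lipschitz function $u$ satisfies
$$\int\Big|u-\int u\,\mathrm d\lambda\Big|\,\mathrm d\lambda\le C\,\|\nabla u\|_{L^q(\lambda)}.$$

In this case the least action problem has a minimizer of finite action for every $\pi\in\Pi(\lambda,\lambda)$.

*Proof.* Fix a closed cube $E_1\subset\Omega$ with $\lambda(E_1)=1/N$ for some integer $N\ge2$, and put $\beta:=N\lambda|_{E_1}$. We use the auxiliary condition
$$\|\beta-\lambda\|_\lambda<\infty.\tag{$*$}$$

- $1\Rightarrow2$ is immediate.

- $1\Rightarrow3$: Apply (5.1) to an incompressible flow of finite action with plan $\lambda\otimes\lambda$.

- $3\Rightarrow(*)$: This holds because $\beta\le N\lambda$.

- $2\Rightarrow(*)$: Complete $E_1$ to a Borel partition $E_1,\dots,E_N$ of $X$ into sets of equal measure. Any two atomless standard measure spaces of the same finite mass are isomorphic. So there is an invertible $\lambda$-preserving $T$ which permutes the sets $E_i$ cyclically. Let $u$ be Lipschitz and let $u_i$ be its mean on $E_i$. Then
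$$\Big|\int u\,\mathrm d(\beta-\lambda)\Big|\le\sum_{i=1}^{N-1}|u_{i+1}-u_i|\le N\int|u\circ T-u|\,\mathrm d\lambda .$$
Now apply (5.1) to a flow of finite action for $T$.

- $(*)\Rightarrow1$: By Theorem 3.2 there is a flow $Q^1$ of finite action from $\lambda$ to $\beta$ with average $\lambda$. Let $(x,y)$ have law $\pi$. Choose a path of $Q^1$ conditioned to start at $x$ and another conditioned to start at $y$. Their end points $x'$ and $y'$ both have law $\beta$. As in Brenier's construction for the torus [5], choose an intermediate point $z$, with law $\beta$, independently of everything else.

  Let $Q$ be the law of the path which goes from $x$ to $x'$ along the first path, then along the segments $[x',z]$ and $[z,y']$, and then to $y$ along the second path reversed. Each of the four parts takes time $\frac14$.

  For every $t\in[0,1]$, the law of $(1-t)x'+tz$ is at most $2^m\beta$. Indeed, this point lies in $E_1$, and after conditioning on the variable with the smaller coefficient it is uniform in a cube whose side is at least half that of $E_1$. The same holds with $y'$. Hence $\overline Q\le2^mN\lambda$. The flow $Q$ has plan $\pi$, and
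$$\mathcal A(Q)\le2\cdot4^{p-1}\big(\mathcal A(Q^1)+\mathrm{diam}(E_1)^p\big).$$
Neither bound depends on $\pi$, so Theorem 4.1 gives 1.

The last assertion follows from compactness. ∎

**Example 5.2.** Suppose that $\Omega$ is connected and lies locally on one side of the graph of a continuous function. Then $W^{1,q}(\Omega)$ embeds compactly in $L^q(\Omega)$ [8, Chapter V], and condition 3 follows by the usual compactness argument. So Brenier's problem is always solvable in such a domain, however sharp its cusps are.

**Example 5.3.** Take the classical domain of rooms and passages. It is a row of squares of side $2^{-j}$, $j\ge1$, in which the $j$-th square is joined to the next by a corridor of length $2^{-j}$ and width $2^{-j^2-2}$. Let $u_j$ be $0$ before the $j$-th corridor, $1$ after it, and affine along it. The left side of condition 3 is of order $4^{-j}$, while $\|\nabla u_j\|_{L^q}^q$ is of order $2^{-j^2+j(q-1)}$, so the condition fails. This is a Jordan domain of finite intrinsic diameter in which some area-preserving bijection cannot be reached by any incompressible flow of finite action.

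Poincaré inequalities on arbitrary domains are known to be equivalent to the solvability of the divergence equation; see for example [7]. That equivalence concerns the transport of a single density. In Theorem 5.1 every particle has its own destination, and the total density must remain constant.

### 5.2 Shnirelman's inequality and vector measures

Let $S$ be a Banach space and let $\eta,\zeta:X\to S$ be Bochner integrable with respect to $\lambda$. We denote
$$\Pi_\lambda(\eta,\zeta):=\Big\{\pi\in\Pi(\lambda,\lambda);\ \int_{X\times E}\eta(x)\,\mathrm d\pi(x,y)=\int_E\zeta\,\mathrm d\lambda\ \text{ for all Borel }E\Big\}.$$
These are the transport plans of [10, Chapter 3] between the vector measures $(\lambda,\eta\lambda)$ and $(\lambda,\zeta\lambda)$. The *static cost* is the infimum of $\int d^p\,\mathrm d\pi$ over this set, and the *dynamic cost* is the infimum of $\mathcal B(\pi)$. The static cost never exceeds the dynamic one.

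In this section $\lambda$ is *doubling*: $0<\lambda(2B)\le C_D\,\lambda(B)$ for every open ball $B$. We say that $X$ satisfies the *$q$-Poincaré inequality* if there are $C$ and $\Lambda\ge1$ such that
$$\frac1{\lambda(B)}\int_B|u-u_B|\,\mathrm d\lambda\le Cr\Big(\frac1{\lambda(\Lambda B)}\int_{\Lambda B}|\nabla u|^q\,\mathrm d\lambda\Big)^{1/q}$$
for every ball $B$ of radius $r$ and every Lipschitz $u$. Here $u_B$ is the mean of $u$ on $B$. On complete doubling spaces this agrees with the definition by upper gradients [12, Section 8.4].

**Theorem 5.4.** Let $\lambda\in\mathcal P(X)$ be doubling. The following are equivalent:

1. $X$ satisfies the $q$-Poincaré inequality.
2. There is $C$ such that $\mathcal B(\pi)\le C\int d^p\,\mathrm d\pi$ for every $\pi\in\Pi(\lambda,\lambda)$.
3. There is $C$ such that the dynamic cost is at most $C$ times the static cost, for all $S$, $\eta$ and $\zeta$.
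4. The same holds for $S=\mathbb R$ and densities with values in $[0,1]$.

Write $M_sg(x):=\sup_{r>0}\big(\lambda(B(x,r))^{-1}\int_{B(x,r)}g^s\,\mathrm d\lambda\big)^{1/s}$. We use the following known facts about complete doubling spaces which satisfy the $q$-Poincaré inequality.

- **(F1)** There is $L$ such that any two points $x,y$ are joined by a curve of length at most $L\,d(x,y)$ [12, Theorem 8.3.2].
- **(F2)** The $s$-Poincaré inequality holds for some $1\le s<q$ (Keith and Zhong [14]). We fix such an $s$.
- **(F3)** There is $C_0$ such that $|u(x)-u(y)|\le C_0\,d(x,y)\big(M_s|\nabla u|(x)+M_s|\nabla u|(y)\big)$ for Lipschitz $u$ [11, Theorem 3.2]. This holds at all Lebesgue points of $u$, hence for all $x,y$.
- **(F4)** There is $C_M$ such that $\|M_sg\|_{L^q(\lambda)}\le C_M\|g\|_{L^q(\lambda)}$. This is the maximal theorem in $L^{q/s}$ [12, Section 3.5].

The next lemma is also known; compare [9].

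**Lemma 5.5.** Assume condition 1, and put $C_1:=3C_0L$. Let $0\le g\in C(X)$, let $x\ne y$, and let $b>M_sg(x)+M_sg(y)$. There is a curve $\gamma$ from $x$ to $y$ with length at most $C_1d(x,y)$ and with $\int_\gamma g\le C_1b\,d(x,y)$, the integral being taken with respect to arc length.

*Proof.* Let $u(z)$ be the infimum of $\int_\gamma(g+b)$ over all rectifiable curves from $x$ to $z$. By (F1) and the continuity of $g$, the function $u$ is Lipschitz and $|\nabla u|\le L(g+b)$. By (F3),
$$u(y)\le C_0L\,d(x,y)\big(M_sg(x)+M_sg(y)+2b\big)<C_1b\,d(x,y).$$
Any curve from $x$ to $y$ with $\int_\gamma(g+b)\le C_1b\,d(x,y)$ has both properties. ∎

*Proof of Theorem 5.4.* The implications $2\Rightarrow3\Rightarrow4$ are immediate.

**$1\Rightarrow2$.** Let $0\le f\in C(X)$ and put $g:=f^{1/q}$. For $x\neq y$ take the curve of Lemma 5.5, and let $l$ be its length. Traverse it with the speed $v:=\max\{l,f^{1/p}\}$. This takes time at most 1, and we rest at $y$ for the remaining time. We get
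$$c_{-f}(x,y)\le\int_\gamma\Big(v^{p-1}+\frac fv\Big)+f(y)\le l^p+2\int_\gamma g+f(y).$$
Letting $b$ decrease to $M_sg(x)+M_sg(y)$,
$$c_{-f}(x,y)\le C_1^p\,d(x,y)^p+2C_1d(x,y)\big(M_sg(x)+M_sg(y)\big)+f(y).$$
The constant path shows that this also holds for $x=y$.

Let $\pi\in\Pi(\lambda,\lambda)$ and $\delta:=(\int d^p\,\mathrm d\pi)^{1/p}$. By Hölder's inequality, (F4) and Young's inequality,
$$\int c_{-f}\,\mathrm d\pi\le C_1^p\delta^p+4C_1C_M\,\delta\Big(\int f\,\mathrm d\lambda\Big)^{1/q}+\int f\,\mathrm d\lambda\le C_2\,\delta^p+2\int f\,\mathrm d\lambda,$$
where $C_2:=C_1^p+(4C_1C_M)^p$. Lemma 2.1, with $\mathcal C=\{\pi\}$ and $\sigma=2\lambda$, now gives a flow with plan $\pi$, average at most $2\lambda$ and action at most $C_2\delta^p$. Theorem 4.1 with $K=2$ gives condition 2.

**$4\Rightarrow1$.** Let $B$ be a ball of radius $r$, let $u$ be Lipschitz, and let $a$ be a median of $u$ on $B$. For $t>0$ put
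$$E:=B\cap\{u>a+t\},\qquad F:=B\cap\{u\le a\}.$$
Assume $\lambda(E)>0$. By the choice of $a$, $\theta:=\lambda(E)/\lambda(F)\le1$. Take $\eta:=\chi_E$ and $\zeta:=\theta\chi_F$. The plan
$$\frac{\lambda|_E\otimes\lambda|_F+\lambda|_F\otimes\lambda|_E}{\lambda(F)}+(\mathrm{Id}\times\mathrm{Id})_\#\big(\lambda-\lambda|_E-\theta\lambda|_F\big)$$
belongs to $\Pi_\lambda(\eta,\zeta)$ and has cost at most $2(2r)^p\lambda(E)$. By condition 4 there is an incompressible flow $P$, with plan in $\Pi_\lambda(\eta,\zeta)$, such that
$$\mathcal A(P)\le(C_3r)^p\lambda(E).$$
Here $C_3$ depends only on $C$ and $p$.

Since $\zeta$ vanishes outside $F$, almost every path which starts in $E$ ends in $F$. By Markov's inequality, the paths longer than $2C_3r$ have mass at most $\lambda(E)/2$. So the set $\Gamma_0$ of paths from $E$ to $F$ with length at most $2C_3r$ has mass at least $\lambda(E)/2$. These paths stay in $\Lambda B$, where $\Lambda:=1+2C_3$. By (5.1),
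$$\tfrac12\,t\,\lambda(E)\le C_3r\,\|\nabla u\|_{L^q(\Lambda B,\lambda)}\,\lambda(E)^{1/p}.$$
In other words $\lambda(E)\le(A/t)^q$, where $A:=2C_3r\|\nabla u\|_{L^q(\Lambda B,\lambda)}$. This also holds when $\lambda(E)=0$. Integrating in $t$,
$$\int_B[u-a]_+\,\mathrm d\lambda\le\int_0^\infty\min\{\lambda(B),(A/t)^q\}\,\mathrm dt=pA\,\lambda(B)^{1/p}.$$
The same argument applies to $-u$. Hence
$$\frac1{\lambda(B)}\int_B|u-u_B|\,\mathrm d\lambda\le\frac2{\lambda(B)}\int_B|u-a|\,\mathrm d\lambda\le4pA\,\lambda(B)^{-1/q}.$$
By doubling, $\lambda(\Lambda B)/\lambda(B)$ is bounded independently of $B$, and condition 1 follows. ∎

**Remark 5.6.** Doubling and the Poincaré inequality hold on closures of bounded Lipschitz domains and on compact connected Riemannian manifolds. They also hold on many spaces which are not locally Euclidean in the metric sense, such as compact connected sub-Riemannian manifolds; see [11, 12]. Theorem 5.4 applies to all of these.

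For a volume-preserving diffeomorphism of $[0,1]^m$ with $m\ge3$, and for $p=2$, Shnirelman [21] proved that $\mathcal B$ equals the infimum of the action over smooth volume-preserving isotopies (see also [2]). Together with that theorem, $1\Rightarrow2$ gives a new proof of the inequality of Schiffer and Zizza [19, Corollary 1.3].

## 6 Conclusion

The main contributions of this work are:

- A two-sided estimate of chain transport on every compact metric space, and a characterization of the possible time averages (Theorems 3.1 and 3.2).
- The equivalence of averaged and exact incompressibility, with a universal constant (Theorem 4.1).
- A characterization of the bounded domains in which Brenier's least action problem is always solvable with finite action (Theorem 5.1).
- A characterization of the compact doubling spaces in which the sharp Shnirelman inequality holds, or equivalently in which the static transport of vector measures gives the true cost of incompressible transport up to a constant (Theorem 5.4).

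The flows constructed here are generalized flows, in which paths may split and cross. Apart from Remark 5.6, I make no claim about diffeomorphisms. I have not determined the best constants in Theorems 3.2 and 4.1, nor when the supremum in Theorem 2.2 is attained.
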